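# Polynomial ergodicity and stable limits for Bayesian shrinkage models with unknown shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pal and Khare (2014) proved geometric ergodicity, and hence a central limit theorem (CLT), for Normal-Gamma and Dirichlet-Laplace Gibbs samplers with a fixed shape parameter. In applications this parameter is often given an exponential or gamma prior. We show that this changes the answer for every design and every data set with at least three observations. Under a gamma hyperprior with shape $c$, the total variation distance after $m$ iterations is asymptotic to an explicit constant times $m^{-c/2}$. For a class of functions that includes the regression coefficients, the usual CLT holds throughout the class if and only if $c>2$. Under an exponential hyperprior, the Monte Carlo error of a nonzero posterior mean is of order $m^{-1/3}$ and has a $3/2$-stable limit. Standard batch means intervals for posterior exceedance probabilities then have coverage tending to zero. We also show that one additional Metropolis step restores geometric ergodicity.

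**MSC 2020 subject classifications:** Primary 60J05, 60F05; secondary 60J22, 62F15.

**Keywords and phrases:** Bayesian shrinkage, Bessel process, Markov chain Monte Carlo, polynomial ergodicity, stable law.

## 1. Introduction

Continuous shrinkage priors are a standard tool for regression with many predictors. Two widely used examples are the Normal-Gamma prior of Griffin and Brown (2010) and the Dirichlet-Laplace prior of Bhattacharya et al. (2015). Each has a shape parameter $a$ that controls the prior mass near zero. Pal and Khare (2014) showed that the associated Gibbs samplers are geometrically ergodic when $a$ is fixed (and, for the second prior, not too small). Their purpose was to justify the CLT on which Monte Carlo standard errors rest.

The appropriate degree of sparsity is rarely known, so $a$ is often learned from the data. Griffin and Brown (2010) and Bitto and Frühwirth-Schnatter (2019) give it an exponential prior, and Knaus et al. (2021) give it a gamma prior. *Does the CLT survive when $a$ is sampled along with the other parameters?*

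To isolate this question, we add one line to the Normal-Gamma model of Pal and Khare:
$$
\begin{aligned}
y\mid\beta,\sigma^2&\sim N_n(X\beta,\sigma^2I_n),\\
\beta\mid\tau,\sigma^2&\sim N_p(0,\sigma^2D_\tau),\qquad D_\tau=\operatorname{diag}(\tau_1,\dots,\tau_p),\\
\sigma^2&\sim\text{Inverse-Gamma}(\alpha,\xi),\\
\tau_j\mid a&\overset{iid}{\sim}\text{Gamma}(a,b),\\
a&\sim\text{Gamma}(c,\lambda).
\end{aligned}\tag{1.1}
$$
Here $\alpha,\xi,b,c,\lambda>0$ are known, and $c=1$ is the exponential case. As in their paper, $\beta$ is restricted to vectors with no zero entry.

**Iteration $m+1$ of the Gibbs sampler:**

1. Draw $\sigma_{m+1}^2$ from $\pi(\cdot\mid\beta_m,\tau_m,y)$ and, independently, $a_{m+1}$ from $\pi(\cdot\mid\tau_m)$.
2. Draw $\tau_{m+1}$ from $\pi(\cdot\mid\beta_m,\sigma^2_{m+1},a_{m+1})$.
3. Draw $\beta_{m+1}$ from $\pi(\cdot\mid\tau_{m+1},\sigma^2_{m+1},y)$.

Let $\Pi$ be the posterior distribution. Let $B$ be the Bayes factor in favor of the null model $\beta=0$, with the same prior on $\sigma^2$, against (1.1). Let $\mathbf e$ be a vector of $p$ independent standard exponential variables, and put
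$$
\kappa=1+\frac c2,\qquad C_*=\frac{B\,\lambda^c\,E\|\mathbf e\|^c}{(2\pi^2)^{c/2}\,\Gamma(1+c)\,\Gamma(1+c/2)}.\tag{1.2}
$$

**Theorem 1.1.** *Let $n\ge3$, and let $p,X,y,\alpha,\xi,b,c,\lambda$ be arbitrary. For every starting value,*
$$
\lim_{m\to\infty}m^{c/2}\,\big\|\operatorname{Law}(\beta_m,\tau_m,\sigma_m^2,a_m)-\Pi\big\|_{TV}=C_*.
$$

Next consider a measurable function $h$ such that
$$
|h(\beta)-h(0)|\le C\|\beta\|\quad\text{for some constant }C,\tag{1.3}
$$
and write
$$
\bar h_m=\frac1m\sum_{t=1}^mh(\beta_t),\qquad d_h=h(0)-E_\Pi h.
$$
Examples are the coefficients $\beta_j$ and the indicators $I_{[|\beta_j|>t]}$ with $t>0$. For the indicators, $d_h$ is never zero. For $\beta_j$, it is minus the posterior mean.

**Theorem 1.2.** *Under the assumptions of Theorem 1.1 and (1.3), the following hold for every starting value.*

*(a) If $c>2$, then $\sqrt m(\bar h_m-E_\Pi h)$ converges in distribution to a centered normal law.*

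*(b) If $c=2$, then $\sqrt{m/\log m}\,(\bar h_m-E_\Pi h)\xrightarrow{d}N(0,C_*d_h^2)$.*

*(c) If $c<2$, then*
$$
m^{c/(2+c)}(\bar h_m-E_\Pi h)\xrightarrow{d}d_h\,\{C_*\Gamma(1-c/2)\}^{1/\kappa}\,\mathcal S_\kappa,
$$
*where $\mathcal S_\kappa$ is the $\kappa$-stable variable with $Ee^{-s\mathcal S_\kappa}=e^{s^\kappa}$ for $s\ge0$.*

*(d) Let $c<2$, let $h$ be bounded, and let $d_h\ne0$. Then the batch means confidence interval for $E_\Pi h$ has coverage tending to zero, at every nominal level, whenever the batch length is $o(m^{2/(2+c)})$. This includes the common choice $\sqrt m$.*

Theorem 3.1 shows that the loss of geometric ergodicity, and of a finite asymptotic variance when $c<2$, persists if $a$ is updated by a Metropolis step given $\tau$. Theorem 3.2 gives a joint move of $(a,\tau)$ that restores geometric ergodicity. Theorem 4.1 extends all of these results to the Dirichlet-Laplace model.

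The mechanism is as follows. When $a$ and $\tau_j$ are small, $\log(1/\tau_j)$ moves roughly as a random walk with step variance $\pi^2$ and drift $-\pi^2a/2$. If $a$ is fixed, this drift brings the chain back geometrically fast. If $a$ is sampled, its conditional mean is about $(p+c)/\sum_j\log(1/\tau_j)$, so the drift fades as the chain moves out. The length of the vector of log-scales then behaves like a Bessel process of dimension $p-(p+c)=-c$. During its long excursions, $\beta$ is nearly zero.

Work on shrinkage samplers since Pal and Khare (2014) includes Zhang, Khare and Xing (2019), Bhattacharya, Khare and Pal (2022), Nishimura and Suchard (2023) and Hamura (2025). These papers keep the shape of the local prior fixed. For mixed models, de la Cruz and Humeniy (2026) obtain geometric ergodicity with unknown tail parameters restricted to finite grids.

Subgeometric behavior is known in other settings. Papaspiliopoulos and Roberts (2008) exhibit it for Gibbs samplers with heavy-tailed errors, and Jarner and Roberts (2007) study polynomial rates and CLTs for heavy-tailed targets. The closest general results are those of Brešar, Mijatović and Roberts (2026). They derive failure of the CLT, and convergence exponents up to arbitrarily small losses, from one-step drift inequalities outside a compact set. Our one-step estimates are sharp only when *all* the $\tau_j$ are small. We handle the rest of the space by an averaging argument, which rests on the impropriety of the posterior at $a=0$. To our knowledge, neither a sharp total variation asymptotic nor a stable limit was previously available for these samplers.

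Several of our tools are classical. Bessel limits for chains with vanishing drift go back to Lamperti (1962). The passage from a scaling limit to a multi-step drift condition follows the idea of Fort et al. (2008). For stable limits of additive functionals of Markov chains, see Jara, Komorowski and Olla (2009). The remedy in Theorem 3.2 is an instance of the interweaving idea of Yu and Meng (2011).

Section 2 fixes notation. Sections 3 and 4 treat the two models, and Section 5 discusses the scope of the results. Three auxiliary facts are proved in the appendix.

## 2. Notation

- Gamma and inverse gamma laws are parametrized by shape and rate. The $\text{GIG}(\nu,2b,2s)$ density is proportional to $t^{\nu-1}e^{-bt-s/t}$ for $t>0$.
- $K_\nu$ is the modified Bessel function of the second kind. $\Psi$ is the digamma function, so $\Psi'(1/2)=\pi^2/2$.
- $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_k$ is the $L^k$ norm. Total variation distance is the supremum of the difference over events.
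- $f(y\mid\tau,\sigma^2)$ is the $N_n(0,\sigma^2(I+XD_\tau X^T))$ density, and $\pi_0$ is the prior density of $\sigma^2$. Marginals of $\Pi$ are also written $\Pi$.
- $C$ is a finite constant that may change from line to line. It never depends on the current state or on $m$.

We assume $n\ge3$ throughout.

## 3. The Normal-Gamma model

The sequence $Z_m=(\tau_m,\sigma_m^2)$ is a Markov chain on $\mathsf Z=(0,\infty)^{p+1}$. Denote its kernel by $K$. A transition from $z=(\tau,\sigma^2)$ to $z'=(\tau',\sigma'^2)$ uses three independent variables $u,\chi,a$, as follows.

- Set $\beta=\sigma D_\tau^{1/2}u$, where
$$
u\sim N_p\Big(\sigma^{-1}D_\tau^{1/2}X^T(I+XD_\tau X^T)^{-1}y,\ \big(I+D_\tau^{1/2}X^TXD_\tau^{1/2}\big)^{-1}\Big).\tag{3.1}
$$
- Set $\sigma'^2=Q/\chi$, where $\chi\sim\chi^2_{n+p+2\alpha}$ and $Q=\|y-X\beta\|^2+\sigma^2\|u\|^2+2\xi$. In particular,
$$
\beta_j^2/\sigma'^2\le\tau_j\chi.\tag{3.2}
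$$
- Draw $a$ from the density
$$
\pi(a\mid\tau)\propto a^{p+c-1}e^{-La}\,\Gamma(1+a)^{-p},\qquad L=\lambda-\sum_j\log(b\tau_j).\tag{3.3}
$$
- Draw $\tau_j'\sim\text{GIG}(a-\frac12,2b,2s_j)$ independently, where $s_j=\beta_j^2/(2\sigma'^2)$.

### 3.1. Drift conditions

We separate the slow and fast directions of the chain. Put $x_j=-\log(\sigma^2\tau_j)$ and $U=1+\sum_j\tau_j$, and define
$$
R=\Big(1+\sum_j(x_j^+)^2\Big)^{1/2},\qquad W=\sigma^2+\sigma^{-2}+U^3,\qquad \ell=\log W>1.
$$
Primes denote evaluation at $z'$.

**Proposition 3.1.** *There is $\rho<1$ such that $E_zW'\le\rho W+C$. Moreover, $E_z\|\beta\|^2\le C(1+\sigma^2)\sum_j\tau_j\le CW^2$.*

*Proof.* Equation (3.6) of Pal and Khare (2014) gives $E_zQ\le y^Ty+p\sigma^2+2\xi$. Hence
$$
E_z\sigma'^2\le\frac{p}{n+p+2\alpha-2}\,\sigma^2+C,\qquad E_z\sigma'^{-2}\le \frac{E\chi}{2\xi}.
$$
By (3.2) and Propositions A1 and A2,
$$
\|U'\|_3\le \frac pb\|a\|_3+C\sqrt U\le\frac{p}{p+\lambda}U+C\sqrt U.
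$$
These bounds give the first claim. The second follows from $\|\beta\|^2\le Q\max_j\tau_j$. $\square$

To study $R$, put $G_j=\beta_j^2/(2\sigma'^2\tau_j')$. These variables are conditionally independent given $(a,\beta,\sigma')$, and
$$
x_j'-x_j=\log(2G_j)-\log u_j^2.\tag{3.4}
$$
We need three facts. They involve a constant $\iota$, which equals $1$ here and will equal $2$ in Section 4.

**(F1)** $\big|\iota L-\sum_jx_j^+\big|\le C\ell$.

**(F2)** $E_zG_j\le CW$.

**(F3)** Given $(a,\beta,\sigma')$ with $a\le1/4$, the mean of $G_j^{-1/8}$ is at most $C$, and the law of $G_j$ is within total variation distance $C(\tau_j\chi)^{1/8}$ of $\text{Gamma}(\frac12-\frac a\iota,1)$.

Fact (F1) holds because $|\log\sigma^2|\le\ell$ and $x_j\ge-2\ell$. The conditional density of $G_j$ is proportional to $g^{-1/2-a}e^{-g}e^{-bs_j/g}$, so (F2) follows from Proposition A1 and (3.2).

For (F3), let $G^*\sim\text{Gamma}(\frac12-a,1)$. The law of $G_j$ is that of $G^*$ reweighted by $e^{-bs_j/g}$. This weight is increasing, so $G_j$ is stochastically larger than $G^*$, which gives the moment bound. The weight is also at most one, so the total variation distance is at most $E(1-e^{-bs_j/G^*})\le E(bs_j/G^*)^{1/8}$. Now use (3.2).

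**Proposition 3.2.** *For every $k\ge1$,*
$$
\|R'-R\|_k\le C_k\ell,\qquad E_z\big|R\,E_z[R'-R\mid a]\big|\le C\ell^2.\tag{3.5}
$$
*If $\max_j\tau_j\to0$ while $W$ stays bounded, then*
$$
E_z(R'-R)^2\to\pi^2,\qquad 2R\,E_z(R'-R)\to-(c+1)\pi^2.\tag{3.6}
$$

*Proof.* Put $\Delta_j=(x_j')^+-x_j^+$. Then $|R'-R|\le\|\Delta\|$ and
$$
2R(R'-R)=2\sum_jx_j^+\Delta_j+\|\Delta\|^2-(R'-R)^2.\tag{3.7}
$$
Call an index $j$ *deep* if $x_j\ge A\ell$. By (F1), we can fix $A\ge4$ so that $L\ge\frac14\sum_ix_i^+\ge1$ whenever some index is deep. For deep $j$, Proposition A2 and the definition of $W$ give
$$
P_z(a>1/4)\le Ce^{-L/8}\le Ce^{-x_j/32},\qquad \tau_j(1+\sigma^{-2})\le W^2e^{-x_j}\le e^{-x_j/2}.\tag{3.8}
$$

*Step 1: moments.* By (3.1), $u_j$ has mean at most $C\sqrt{\tau_j}/\sigma$ in absolute value, and variance in $[(1+C\tau_j)^{-1},1]$. Together with (F2), this shows that $u_j^2$, $|u_j|^{-1/2}$ and $G_j$ all have mean at most $CW^2$. Any nonnegative $Y$ with $EY\le CW^2$ satisfies $\|\log^+Y\|_k\le C_k\ell$. By (3.4) and the bound $\Delta_j\ge-x_j^+$,
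$$
|\Delta_j|\le|\log u_j^2|+\log^+(2G_j)+\log^+\!\Big(\frac1{2G_j}\Big)I_{[a\le1/4]}+x_j^+I_{[a>1/4]}.
$$
The third term is controlled by (F3). The fourth is at most $A\ell$ unless $j$ is deep, in which case (3.8) applies. Thus $\|\Delta_j\|_k\le C_k\ell$.

*Step 2: means.* Let $j$ be deep, and condition on a value $a\le1/4$. Let $\Delta^*=\log(2G^*)-\log u_*^2$, where $G^*\sim\text{Gamma}(\frac12-\frac a\iota,1)$ and $u_*\sim N(0,1)$ are independent. Then $P(\Delta^*<-x_j)\le Ce^{-x_j/8}$ and
$$
E\Delta^*=\Psi\Big(\frac12-\frac a\iota\Big)-\Psi\Big(\frac12\Big)=-\frac{\pi^2a}{2\iota}+O(a^2).
$$
By (3.4), (3.8) and (F3), $\Delta_j$ and $\Delta^*$ can be coupled to agree except with probability at most $Ce^{-x_j/16}$. Apply the Cauchy–Schwarz inequality on the event of disagreement and on $\{a>1/4\}$, and use $E_za^2\le CL^{-2}$. This yields
$$
E_z\Big|E_z[\Delta_j\mid a]+\frac{\pi^2a}{2\iota}\Big|\le C\big(L^{-2}+\ell e^{-x_j/64}\big).\tag{3.9}
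$$
Since $E_za\le C/L\le C/x_j$, we get $x_j^+E_z|E_z[\Delta_j\mid a]|\le C\ell^2$. For an index that is not deep, the same bound follows from Step 1. Now (3.7) completes the proof of (3.5).

*Step 3: limits.* In the stated limit all $x_j\to\infty$, so every index is eventually deep. By (3.9), (F1) and Proposition A2,
$$
2\sum_jx_jE_z\Delta_j\to-\pi^2(p+c).
$$
By (3.1) and (F3), $\Delta$ converges in law to a vector of independent variables with mean zero and variance $2\Psi'(1/2)=\pi^2$. Step 1 then gives $E_z\Delta\Delta^T\to\pi^2I_p$.

By (3.7), $R'-R=x^T\Delta/R+O(\|\Delta\|^2/R)$, and $\|x\|/R\to1$. This proves the first limit in (3.6). Taking expectations in (3.7) shows that the second limit is $-\pi^2(p+c)+p\pi^2-\pi^2$. $\square$

Call starting points $z_m$ *admissible* if $\ell(z_m)=O(\log m)$ and $R(z_m)=O(\sqrt m)$. Here $m$ may run through any unbounded set of integers. For the chain started at $z_m$, write $r_t=R(Z_t)/\sqrt m$.

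Proposition 3.1 gives $E_zW(Z_t)\le\rho^tW(z)+C$. By Jensen's inequality, $E_{z_m}\ell(Z_t)^k$ is therefore $O(\log^km)$ for the first $O(\log m)$ steps and $O(1)$ afterwards. Hence, for all positive integers $M$ and $k$,
$$
\frac1m\sum_{t\le Mm}E_{z_m}\ell(Z_t)^k=O(1).\tag{3.10}
$$
The next proposition shows that the limits (3.6) govern the chain for most of the time that $R$ is large.

**Proposition 3.3.** *For admissible $z_m$ and all $M,d,\delta,\epsilon>0$,*
$$
\frac1m\sum_{t\le Mm}P_{z_m}\Big(W(Z_t)\le d,\ \max_j\tau_{t,j}\ge\delta,\ r_t\ge\epsilon\Big)\to0.
$$

*Proof.* Extend $K$ to $\bar{\mathsf Z}=[0,\infty)^p\times(0,\infty)$. Define $u$, $\beta$ and $\sigma'$ as before, set $a=0$ if some $\tau_j=0$, and set $\tau_j'=0$ whenever $\tau_j=0$.

The extended kernel is weakly continuous. Indeed, suppose that the state converges in $\bar{\mathsf Z}$ with $\tau_j\to0$. Then $a\to0$ in probability by Proposition A2, and $\tau_j'=s_j/G_j\to0$ in probability by (F3). All the other draws have densities that are continuous in their parameters.

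The sets $\{W\le d\}$ are compact in $\bar{\mathsf Z}$. By (3.10), the averages of $K^t(z_m,\cdot)$ over $t\le Mm$ are tight. By weak continuity, every limit point $\varpi$ is an invariant probability measure of the extended kernel.

Let $I$ be a nonempty proper subset of $\{1,\dots,p\}$, and consider the face on which $\tau_j>0$ exactly for $j\in I$. The extended chain can neither enter nor leave this face, and on the face it has a positive transition density. There it is the Gibbs sampler for the model with coefficients $\beta_I$, shape $a=0$, and auxiliary $N(0,\sigma^2)$ variables $\sigma u_j$ for $j\notin I$. It therefore preserves the measure
$$
f(y\mid\tau,\sigma^2)\,\pi_0(\sigma^2)\prod_{j\in I}\tau_j^{-1}e^{-b\tau_j}\;d\tau_I\,d\sigma^2,\tag{3.11}
$$
which is sigma-finite and has infinite mass.

An irreducible chain with an invariant probability measure is recurrent, and its sigma-finite invariant measure is then unique up to a factor (Meyn and Tweedie, 2009, Chapter 10). Hence $\varpi$ gives this face no mass. It follows that the closed set
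$$
\{W\le d,\ \max_j\tau_j\ge\delta,\ \min_j\tau_j\le\delta'\}
$$
has $\varpi$-measure tending to zero as $\delta'\downarrow0$. For fixed $\delta'$ and large $m$, the event in the statement forces $Z_t$ into this set. The portmanteau theorem completes the proof. $\square$

Define the Bessel generator
$$
\mathcal LF(r)=\frac{\pi^2}2\Big(F''(r)-\frac{c+1}rF'(r)\Big).
$$
From now on, fix $q$ with $\max\{2,c\}<q<c+2$.

**Proposition 3.4.** *Let $z_m$ be admissible, and let $M$ and $k$ be positive integers. Then $\max_{t\le Mm}E_{z_m}r_t^k=O(1)$. Moreover,*
$$
\sum_{t\le Mm}E_{z_m}\Big|E[F(r_{t+1})-F(r_t)\mid Z_t]-\frac1m\mathcal LF(r_t)\Big|\to0
$$
*if $F(r)=r^q$, or if $F$ is smooth, vanishes near zero and has three bounded derivatives.*

*Proof.* For even $k$, Taylor's formula and (3.5) give $E_zR'^k\le R^k+C(R^{k-2}\ell^2+\ell^k)$. By Young's inequality,
$$
Er_{t+1}^k\le(1+C/m)Er_t^k+(C/m)E\ell(Z_t)^k.
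$$
The first claim follows from (3.10).

Let $\gamma=\min\{1,q-2\}$. For both kinds of $F$ we have $F'(0)=F''(0)=0$ and
$$
|F''(r+v)-F''(r)|\le C|v|^\gamma(1+r+|v|)^q.
$$
Let $g(z)$ be the sum of the absolute errors in the two limits in (3.6), so that $g\le C\ell^2$. By Taylor's formula, the $t$-th summand is at most
$$
\frac CmE\big[r_t^\gamma(1+r_t)^qg(Z_t)\big]+\frac C{m^{1+\gamma/2}}E\big[(1+r_t)^q\ell(Z_t)^{q+3}\big].
$$
The second terms sum to $o(1)$, by (3.10) and the first claim.

For the first terms, let $t$ be uniform on $\{0,\dots,Mm\}$. Then $r_t^\gamma(1+r_t)^qg(Z_t)$ is bounded in $L^2$, and both $r_t$ and $W(Z_t)$ are tight. Where these two are bounded, the product is small if $r_t<\epsilon$, and by (3.6) it is small if $\max_j\tau_{t,j}<\delta$. Proposition 3.3 disposes of the remaining case. The product therefore tends to zero in probability, and hence in mean. $\square$

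### 3.2. Minorization condition and regeneration times

Given $(z,\beta)$, the pair $(a,z')$ has a positive density that is jointly continuous in all variables. Its law therefore dominates $\varsigma(z,\beta)$ times the uniform law on the cube with all coordinates in $[1,2]$, for some continuous function $\varsigma$ with values in $(0,1)$. Let $\Upsilon$ be the $z'$-marginal of this uniform law.

We split the chain as in Mykland, Tierney and Yu (1995). With probability $\varsigma(Z_t,\beta_t)$, the state $Z_{t+1}$ is drawn from $\Upsilon$, and $t+1$ is called a regeneration time. These times divide the sequence $(Z_t,\beta_t)$ into an initial segment and iid tours. Let $T\ge1$ be the first regeneration time. Then
$$
\inf_{z\in\mathcal C}P_z(T=1)>0\quad\text{for every compact }\mathcal C\subset\mathsf Z.\tag{3.12}
$$

**Proposition 3.5.** *With $V=R^q+W$, we have $E_zT^{q/2}\le CV(z)$ for all $z$.*

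*Proof.* Put $m(z)=\lceil V(z)^{2/q}\rceil$. We claim that, for some $\rho_1<1$ and $V_0<\infty$,
$$
E_zV(Z_{m(z)})\le\rho_1V(z)\quad\text{whenever }V(z)>V_0.\tag{3.13}
$$
Otherwise there is a sequence of states with $m=m(z)\to\infty$ and $\liminf E_zV(Z_m)/V(z)\ge1$. This sequence is admissible, with $r_0\le1$ and $E_zW(Z_m)=O(1)$. Thus $\liminf Er_m^q\ge1$. By Proposition 3.4, uniformly in $t\le m$,
$$
Er_t^q=r_0^q-\frac{\pi^2q(c+2-q)}{2m}\sum_{i<t}Er_i^{q-2}+o(1).
$$
Taking $t=m$ forces $r_0\to1$ and $m^{-1}\sum_{i<m}Er_i^{q-2}\to0$. Hence $Er_t^q\to1$ uniformly. On the other hand, the Cauchy–Schwarz inequality gives
$$
\Big(\frac1m\sum_{t<m}Er_t^q\Big)^2\le\Big(\frac1m\sum_{t<m}Er_t^{q-2}\Big)\Big(\frac1m\sum_{t<m}Er_t^{q+2}\Big)\to0.
$$
This contradiction proves (3.13).

The set $\{V\le V_0\}$ is compact in $\mathsf Z$, and $E_zV(Z_{m(z)})$ is bounded on it by Propositions 3.1 and 3.2. Let $\tilde V$ be $V$ plus a sufficiently large constant. By (3.12) and (3.13), there is $\rho_2<1$ such that
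$$
E_z[\tilde V(Z_{m(z)});\,T>m(z)]\le\rho_2\tilde V(z)\quad\text{for all }z.
$$
Put $t_0=0$ and $t_{i+1}=t_i+m(Z_{t_i})$. Then
$$
E_z[\tilde V(Z_{t_i});T>t_i]\le\rho_2^i\tilde V(z),\qquad T\le\sum_im(Z_{t_i})I_{[T>t_i]}.
$$
Minkowski's inequality in $L^{q/2}$ gives the result. $\square$

**Proposition 3.6.** *Suppose that $W(z_m)$ is bounded and $R(z_m)/\sqrt m\to r\in(0,\infty)$. Then, under $P_{z_m}$,*
$$
\frac Tm\xrightarrow{d}\frac{r^2}{2\pi^2G},\qquad G\sim\text{Gamma}(\kappa,1).
$$

*Proof.* For $s>0$, the Laplace transform of the proposed limit is
$$
F_s(r)=\frac2{\Gamma(\kappa)}\Big(\frac v2\Big)^\kappa K_\kappa(v),\qquad v=\frac{r\sqrt{2s}}\pi.
$$
Bessel's equation gives $\mathcal LF_s=sF_s$, and $F_s(0+)=1$.

Fix $0<\epsilon<r$, and let $S=\min\{t:r_t\le\epsilon\}$. Choose a smooth $F$ with values in $[0,1]$ that vanishes near zero and equals $F_s$ on $[\epsilon/2,\infty)$. By Proposition 3.4, the expected increments of $e^{-st/m}F(r_t)$ up to time $S\wedge Mm$ sum to $o(1)$. By (3.5) and (3.10) with $k=4$, we also have $\max_{t\le Mm}|r_{t+1}-r_t|\to0$ in probability. Hence $r_S\to\epsilon$ in probability on $\{S\le Mm\}$. Letting $m\to\infty$ and then $M\to\infty$, we obtain
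$$
Ee^{-sS/m}\to F_s(r)/F_s(\epsilon).
$$

Since $R$ is bounded on the support of $\Upsilon$, we have $T\ge S$ for large $m$. By the strong Markov property and Proposition 3.5,
$$
P(S\le Mm,\ T-S>\delta m)\le\frac{C}{(\delta m)^{q/2}}\Big(\epsilon^qm^{q/2}+\sum_{t\le Mm}EW(Z_t)\Big)=C\epsilon^q\delta^{-q/2}+o(1).
$$
Therefore $\limsup_mE|e^{-sS/m}-e^{-sT/m}|\le s\delta+C\epsilon^q\delta^{-q/2}$. Letting $\epsilon\downarrow0$ and then $\delta\downarrow0$ shows that $Ee^{-sT/m}\to F_s(r)$. $\square$

We will integrate this limit against the posterior, whose tails are as follows.

**Proposition 3.7.** *Let $\Lambda=B\lambda^cE\|\mathbf e\|^c/\Gamma(1+c)$. Then:*

*(i) $r^c\,\Pi(R>r)\to\Lambda$ as $r\to\infty$;*

*(ii) $E_\Pi[\ell^k;R>r]\le C_kr^{-c}$ for all $k$ and all $r>0$;*

*(iii) $E_\Pi\big[W+\|\beta\|^2+\|\beta\|(W+R^{2\vartheta})\big]<\infty$ whenever $0<2\vartheta<c+1$.*

*Proof.* Under $\tilde P$, let $(a,\tau)$ have its prior law, and let $\sigma^2\sim\text{Inverse-Gamma}(\alpha+n/2,\xi)$ independently. The density $\varphi=d\Pi/d\tilde P$ is proportional to $\sigma^nf(y\mid\tau,\sigma^2)$. It is bounded and continuous on $\bar{\mathsf Z}$, and $\tilde E\varphi(0,\sigma^2)=B$.

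We use the standard representation $\tau_j=\tilde\tau_j\exp(-\mathbf e_j/a)$. Here the $\tilde\tau_j$ are iid $\text{Gamma}(1+a,b)$ given $a$, and $\mathbf e$ is independent of $(a,\tilde\tau,\sigma^2)$. Then
$$
\big|R-\|\mathbf e\|/a\big|\le J:=1+\sum_j|\log(\sigma^2\tilde\tau_j)|,\qquad W\le\tilde W:=W(\tilde\tau,\sigma^2).
$$
Given $a$, every positive moment of $J$, $\tilde\tau_j$ and $\log\tilde W$ is bounded by a polynomial in $a$. In particular, $\tilde P(J>\sqrt r)$ decays faster than any power of $r$.

Substituting $a=v/r$ and using dominated convergence gives
$$
r^c\tilde E\big[\varphi;\ \|\mathbf e\|/a>r\big]\to B\int_0^\infty\frac{\lambda^cv^{c-1}}{\Gamma(c)}P(\|\mathbf e\|>v)\,dv=\Lambda.
$$
This proves (i). Part (ii) follows from
$$
\tilde E\big[\log^k\tilde W;\ \|\mathbf e\|/a>r\big]\le C\int_0^\infty a^{c-1}P(\|\mathbf e\|>ra)\,da\le Cr^{-c}.
$$

For (iii), Proposition 3.1 lets us replace $\|\beta\|$ by $(1+\sigma)\sum_j\sqrt{\tau_j}$. Since $n\ge3$, we have $\tilde E\sigma^3<\infty$. This settles every term except the one involving $\|\mathbf e\|/a$. For that term,
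$$
\tilde E\big[\sqrt{\tau_j}\,(\|\mathbf e\|/a)^{2\vartheta}\mid a\big]\le C(1+a)\,a^{1-2\vartheta},
$$
because $E[e^{-\mathbf e_j/(2a)}\|\mathbf e\|^{2\vartheta}]\le Ca$ for each fixed $a$. This bound is integrable under $\text{Gamma}(c,\lambda)$ when $2\vartheta<c+1$. $\square$

Let $\mu=E_\Upsilon T$, which is finite by Proposition 3.5. Put
$$
\Theta_k=P_\Upsilon(Z_k\in\cdot\,,\,T>k),\qquad \eta_m=P_\Pi(T>m).
$$
Kac's formula gives
$$
\Pi=\frac1\mu\sum_{k\ge0}\Theta_k,\qquad \eta_m=\frac1\mu\sum_{k\ge m}P_\Upsilon(T>k).\tag{3.14}
$$

**Proposition 3.8.** *As $m\to\infty$,*
$$
\eta_m\sim C_*m^{-c/2},\qquad P_\Upsilon(T>m)\sim\frac c2\,\mu\,C_*m^{-\kappa}.
$$

*Proof.* Split $m^{c/2}\int P_z(T>m)\,\Pi(dz)$ into four regions. By Propositions 3.5 and 3.7:

- the region $R\le\epsilon\sqrt m$ contributes at most $C\epsilon^{q-c}+o(1)$;
- the region $R>\sqrt m/\epsilon$ contributes at most $C\epsilon^c$;
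- the region between these, with $W>d$, contributes at most $C\epsilon^{-c}/\log d$.

On the remaining region, Proposition 3.6 shows that $P_z(T>m)-P(2\pi^2G<R(z)^2/m)\to0$ uniformly. Let $m\to\infty$, then $d\to\infty$, and then $\epsilon\downarrow0$. We obtain
$$
m^{c/2}\eta_m\to\Lambda\int_0^\infty P(2\pi^2G<r^2)\,cr^{-c-1}\,dr=\Lambda E(2\pi^2G)^{-c/2}=C_*.
$$
The second claim follows from (3.14) and the monotone density theorem. $\square$

### 3.3. Convergence rate and limit laws

*Proof of Theorem 1.1.* First let $Z_0$ have any law $\zeta$ with $\int V\,d\zeta<\infty$. Since $q>c$, Proposition 3.5 gives $P_\zeta(T>m)=o(\eta_m)$.

Let $v_m^\zeta$ be the probability that $m$ is a regeneration time, with $v_0^\Upsilon=1$. Proposition A3 gives $v_m^\Upsilon-1/\mu\sim\eta_m/\mu$. The same holds for $v_m^\zeta$, because
$$
v_m^\zeta-\frac1\mu=\sum_{i=1}^mP_\zeta(T=i)\Big(v_{m-i}^\Upsilon-\frac1\mu\Big)-\frac{P_\zeta(T>m)}\mu.
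$$
Indeed, dominated convergence applies to the terms with $i\le m/2$, and the rest is $O(P_\zeta(T>m/2))$.

Decomposing at the last regeneration and using (3.14), we have
$$
\zeta K^m-\Pi=P_\zeta(Z_m\in\cdot\,,T>m)+\sum_{k<m}\Big(v^\zeta_{m-k}-\frac1\mu\Big)\Theta_k-\frac1\mu\sum_{k\ge m}\Theta_k.
$$
The first term has norm $o(\eta_m)$. In the second, the part with $k\le m/2$ equals $\eta_m\Pi+o(\eta_m)$ in norm, by dominated convergence. The part with $k>m/2$ has norm at most
$$
P_\Upsilon(T>m/2)\sum_{i\le m}|v_i^\zeta-1/\mu|=O(\eta_m/m)\cdot o(m).
$$

The third term is $-\eta_m\Xi_m$ for a probability measure $\Xi_m$. For compact $\mathcal C\subset\mathsf Z$, (3.12) gives
$$
\sum_{k\ge m}\Theta_k(\mathcal C)\le C\sum_{k\ge m}P_\Upsilon(T=k+1)=o(\eta_m).
$$
Hence $\Xi_m(\mathcal C)\to0$, and so $\|\Pi-\Xi_m\|_{TV}\to1$. We conclude that
$$
\|\zeta K^m-\Pi\|_{TV}\sim\eta_m\sim C_*m^{-c/2}.\tag{3.15}
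$$

From a fixed starting value of the full chain, $EV(Z_1)<\infty$. This follows from the estimates in the proof of Proposition 3.1 and the identity $x_j'=\log(2G_j)-\log\beta_j^2$, since $EG_j<\infty$. Finally, $Z_m$ is a function of the full state at time $m$, which in turn is generated from $Z_{m-1}$ by a fixed kernel. The distance for the full state therefore lies between the distances for $Z_m$ and $Z_{m-1}$. $\square$

*Proof of Theorem 1.2.* Take $\vartheta=1$ if $c\ge2$. If $c<2$, take $c/2<\vartheta<\min\{1,(c+1)/2\}$. We first show that $Y=\sum_{t<T}\|\beta_t\|$ satisfies
$$
E_\Upsilon Y^{1+\vartheta}<\infty.\tag{3.16}
$$
The event $\{T>t\}$ is determined before $\beta_t$ is drawn. Summing the drift inequality of Proposition 3.1 and using Proposition 3.5, we get
$$
E_zY\le CE_z\sum_{t<T}W(Z_t)\le C(W+E_zT)\le C(W+R^2).
$$
Telescoping gives
$$
Y^{1+\vartheta}\le2\sum_{t<T}\|\beta_t\|\Big(\sum_{t\le i<T}\|\beta_i\|\Big)^\vartheta.
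$$
By (3.14), subadditivity of $x\mapsto x^\vartheta$ and Jensen's inequality,
$$
E_\Upsilon Y^{1+\vartheta}\le2\mu E_\Pi\big[\|\beta_0\|Y^\vartheta\big]\le CE_\Pi\Big[\|\beta_0\|^{1+\vartheta}+\|\beta_0\|\big(W(Z_1)+R(Z_1)^{2\vartheta}\big)\Big].
$$
Under stationarity, $(\beta_0,Z_1)$ has the posterior law, because each Gibbs step preserves it. Proposition 3.7(iii) now gives (3.16).

Let $T_i$ be the length of the $i$-th tour, and let $Y_i^h$ be the sum of $h(\beta_t)-h(0)$ over that tour. Let $N_m$ be the number of tours completed by time $m$, so that $N_m/m\to1/\mu$ almost surely. The initial segment is almost surely finite. The probability that the tour containing time $m$ has $T+Y>x$ is at most $E_\Upsilon[T;T+Y>x]$, which tends to zero as $x\to\infty$. Since $EY_i^h=-\mu d_h$ by (3.14), it follows that
$$
m(\bar h_m-E_\Pi h)=d_h\sum_{i\le N_m}(T_i-\mu)+\sum_{i\le N_m}(Y_i^h-EY_i^h)+O_P(1).
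$$
In each case below, the functional limit theorem for iid sums (Skorokhod, 1957) allows us to replace $N_m$ by $m/\mu$.

*Case 1: $c>2$.* Both kinds of summand have finite variance, which gives (a).

*Case 2: $c=2$.* The second sum is $O_P(\sqrt m)$. Proposition 3.8 gives $E_\Upsilon[T^2;T\le x]\sim2\mu C_*\log x$. Hence $T$ is in the domain of attraction of the normal law, and the norming constant for $m/\mu$ terms is $(C_*m\log m)^{1/2}$. This gives (b).

*Case 3: $c<2$.* Since $1+\vartheta>\kappa$, the Marcinkiewicz–Zygmund strong law shows that the second sum is $o(m^{1/\kappa})$. By Proposition 3.8, $m^{-1/\kappa}\sum_{i\le m/\mu}(T_i-\mu)$ converges to the stable law with log-Laplace transform
$$
\frac c2C_*\int_0^\infty(e^{-sx}-1+sx)\,\kappa x^{-\kappa-1}\,dx=C_*\Gamma(1-c/2)\,s^\kappa.
$$
This gives (c).

For (d), consider $k$ batches of length $l$, with $m=kl$ and batch means $\bar h^{(i)}$. The half-width of the interval is a bounded multiple of $\hat s/\sqrt m$, where
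$$
\hat s^2=\frac l{k-1}\sum_{i=1}^k(\bar h^{(i)}-\bar h_m)^2.
$$
Split on the event $\{T\le t/2\}$ and use (3.15) with $\zeta=\Upsilon$. This gives $|\operatorname{Cov}_\Pi(h(\beta_0),h(\beta_t))|\le Ct^{-c/2}$. Hence
$$
E_\Pi\hat s^2\le2l\operatorname{Var}_\Pi(\bar h_l)\le Cl^{1-c/2},
$$
and so $\hat s/\sqrt m=o_P(m^{-c/(2+c)})$.

The same holds from any starting value. Indeed, convergence in total variation lets us couple the chain to agree with a stationary copy after a finite time, and this changes $\hat s$ by $O_P(m^{-1/2})$. The limit in (c) has no atom at zero, so the coverage tends to zero. $\square$

### 3.4. Other updates of the shape parameter

In practice, the draw from (3.3) is usually replaced by a Metropolis step. This does not remove the obstruction.

**Theorem 3.1.** *Replace the draw of $a_{m+1}$ by any transition from $a_m$ that depends on $\tau_m$ and preserves $\pi(\cdot\mid\tau_m)$. The resulting chain is not geometrically ergodic. If $h$ satisfies (1.3) and $d_h\ne0$, then*
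$$
\liminf_{m\to\infty}m^{c/2}\operatorname{Var}_\Pi(\bar h_m)>0.
$$
*In particular, $m\operatorname{Var}_\Pi(\bar h_m)\to\infty$ when $c<2$.*

*Proof.* We work under stationarity. The pair $(Z_t,a_{t+1})$ still has the posterior law. Given this pair and the earlier history, the law of $Z_{t+1}$ is unchanged.

Let $r_t=R(Z_t)/\sqrt{Mm}$. Choose a smooth $F$ with values in $[0,1]$ that equals $0$ on $[0,2]$ and $1$ on $[3,\infty)$. Then
$$
E_\Pi\big|E[F(r_{t+1})-F(r_t)\mid Z_t,a_{t+1}]\big|\le C(Mm)^{-1-c/2},
$$
with $C$ free of $M$. On $\{r_t>1\}$, this follows from Taylor's formula, (3.5) and Proposition 3.7(ii). On $\{r_t\le1\}$, a change in $F$ requires $|R'-R|>\sqrt{Mm}$, and we apply Markov's inequality with $k\ge2+c$ in (3.5).

Stopping at the first $t$ with $r_t\le2$ gives
$$
P_\Pi\Big(r_0\ge3,\ \min_{t\le m}r_t\le2\Big)\le \frac CM(Mm)^{-c/2}.
$$
Also $P_\Pi(r_0\ge3)\sim\Lambda(9Mm)^{-c/2}$. Taking $M$ large shows that the event $\Omega_m=\{\min_{t\le m}R(Z_t)>\sqrt m\}$ satisfies $\liminf m^{c/2}P_\Pi(\Omega_m)>0$.

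For a geometrically ergodic chain, the prefactor in the total variation bound can be chosen $\Pi$-integrable (Nummelin and Tuominen, 1982). We would then have, for some $\rho<1$,
$$
P_\Pi(\Omega_m)\le\Pi(R>\sqrt m)^2+C\rho^m=O(m^{-c}),
$$
which is a contradiction.

Finally, Proposition 3.7(iii) with $c<2\vartheta<c+1$ gives
$$
E_\Pi\big[|\bar h_m-h(0)|;\Omega_m\big]\le CE_\Pi\big[\|\beta\|;R>\sqrt m\big]=O(m^{-\vartheta})=o(P_\Pi(\Omega_m)).
$$
Hence $\operatorname{Var}_\Pi(\bar h_m)\ge(d_h^2+o(1))P_\Pi(\Omega_m)$. $\square$

This suggests moving $a$ and $\tau$ together. For the current $\sigma^2$, put
$$
w(a,\tau)=f(y\mid\tau,\sigma^2)\,\frac{b^{pa}\,e^{-b\sum_j\tau_j}}{\Gamma(1+a)^p}\prod_{j:\tau_j\ge1}a\tau_j^{a-1}.
$$
Insert the following step between Steps 2 and 3 of the sampler in Section 1.

**Step 2′.** Draw $a^\circ\sim\text{Gamma}(c,\lambda)$. Set $\tau_j^\circ=\tau_j^{a/a^\circ}$ if $\tau_j<1$, and $\tau_j^\circ=\tau_j$ otherwise. Replace $(a,\tau)$ by $(a^\circ,\tau^\circ)$ with probability $\min\{1,w(a^\circ,\tau^\circ)/w(a,\tau)\}$.

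**Theorem 3.2.** *Under the assumptions of Theorem 1.1, the sampler with Step 2′ has stationary distribution $\Pi$ and is geometrically ergodic.*

*Proof.* Replace each coordinate $\tau_j<1$ by $\tau_j^a$. In these coordinates, with $\beta$ integrated out, the posterior density given $\sigma^2$ is proportional to the prior density of $a$ times $w$. Step 2′ is therefore an independence Metropolis update of $a$. Step 3 then redraws $\beta$, so $\Pi$ is stationary.

Let $K_\circ$ be the new kernel of $Z_m$. Step 2′ changes $U$ by at most $p$, so the drift condition of Proposition 3.1 holds for $K_\circ$.

Fix $d$, and let $z$ range over $\{W\le d\}$. By (F1), $R\le\iota L+C\ell$. Proposition A2 then shows that $a$ and $aR$ are tight, uniformly in $z$. By Propositions 3.1 and 3.2, so are $W'$ and $aR'$, where primes refer to the state before Step 2′. Also $\log(1/\tau_j')\le R'+\ell'$. Hence there is $M$ such that, with probability at least $1/2$,
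$$
a\le M,\qquad W'\le M,\qquad \min_j(\tau_j')^a\ge e^{-M}.
$$
On this event $w(a,\tau')$ is bounded above. If in addition $a^\circ\in[1,2]$, then $\tau^\circ\in[e^{-M},M]^p$, and $w(a^\circ,\tau^\circ)$ is bounded below by a positive constant.

The chain therefore enters a fixed compact subset of $\mathsf Z$ in one step, with probability bounded away from zero. On that compact set, the minorization of $(a,z')$ from Section 3.2 holds uniformly, and it is preserved by Step 2′. Thus $K_\circ^2$ satisfies a geometric drift condition for $W$ and a minorization condition on every set $\{W\le d\}$. Theorem 12 of Rosenthal (1995) gives geometric ergodicity, which passes to the full chain as in the proof of Theorem 1.1. $\square$

## 4. The Dirichlet-Laplace model

In this model the prior variance of $\beta_j$ is $\sigma^2\psi_j\phi_j^2\theta^2$. The $\psi_j$ are iid exponential with rate $1/2$, $\phi\sim\text{Dir}(a,\dots,a)$ and $\theta\sim\text{Gamma}(pa,1/2)$. Equivalently, the variables $\omega_j=\theta\phi_j$ are iid $\text{Gamma}(a,1/2)$, and $\tau_j=\psi_j\omega_j^2$. We again take $a\sim\text{Gamma}(c,\lambda)$ and add a draw of $a$ to Step 1 of the sampler in Pal and Khare (2014, Section 4).

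The state is now $z=(\omega,\psi,\sigma^2)$. The variables $\beta$ and $\sigma'^2$ are drawn as before, and $a$ is drawn from (3.3) with $L=\lambda-\sum_j\log(\omega_j/2)$. Then, independently over $j$ and with $s_j=|\beta_j|/\sigma'$,
$$
\omega_j'\sim\text{GIG}(a-1,1,2s_j),\qquad H_j=s_j/\omega_j',\qquad\psi_j'\sim\text{GIG}(\tfrac12,1,H_j^2).
$$
In Theorem 3.1 and Step 2′, we replace $(\tau,b)$ by $(\omega,1/2)$. The vector $\psi$ is held fixed during Step 2′, and $f$ is evaluated at $\tau_j=\psi_j\omega_j^2$.

**Theorem 4.1.** *Theorems 1.1, 1.2, 3.1 and 3.2 hold for the Dirichlet-Laplace sampler, with $C_*$ replaced by $2^cC_*$ and with $B$ the Bayes factor of the null model against the Dirichlet-Laplace model.*

*Proof.* Define $x_j$, $R$ and $G_j$ from $\tau$ as before, and put
$$
U=1+\sum_j(\omega_j+\psi_j),\qquad W=\sigma^2+\sigma^{-2}+U^3+\sum_j\psi_j^{-1/4}.
$$
Then $\tau_j\le U^3\le W$, and (3.2) and (3.4) still hold. We check each place where Section 3 used the form of the prior.

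*Proposition 3.1.* The conditional density of $H_j$ is proportional to $t^{-a}e^{-t}e^{-s_j/(2t)}$. By (3.2), $\sqrt{s_j}\le U^{3/4}\chi^{1/4}$. Proposition A1 then gives
$$
\|H_j\|_3+\|\psi_j'\|_3\le CU^{3/4},\qquad \|\omega_j'\|_3\le2\|a\|_3+CU^{3/4}.
$$
By Proposition A2, $\|U'\|_3\le\frac p{p+\lambda}U+CU^{3/4}$. Also, $\psi_j'$ is stochastically larger than $\chi_1^2$, so $E_z(\psi_j')^{-1/4}\le C$. The rest of the proof is unchanged.

*Facts (F1)–(F3), with $\iota=2$.* Fact (F1) follows from $2\log(1/\omega_j)=x_j+\log\sigma^2+\log\psi_j$ and $|\log\psi_j|\le4\ell$. Next, $G_j=H_j^2/(2\psi_j')$, and the inverse Gaussian moment formulas give
$$
E[G_j\mid H_j]=H_j/2,\qquad E[G_j^{-1}\mid H_j]=2(1+H_j)/H_j^2.
$$
The first identity gives (F2).

For $a\le1/4$, the reweighting argument of Section 3.1 shows that $H_j$ is stochastically larger than $\text{Gamma}(1-a,1)$. The second identity and Jensen's inequality therefore bound the conditional mean of $G_j^{-1/8}$. The same argument shows that the law of $H_j$ is within total variation distance $Cs_j^{1/4}\le C(\tau_j\chi)^{1/8}$ of that gamma law.

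If $H_j$ had exactly the gamma law, the joint density of $(H_j,\psi_j')$ would be proportional to
$$
t^{-a}\psi^{-1/2}e^{-\psi/2-t^2/(2\psi)}.
$$
The substitution $t=\sqrt{2\psi g}$ shows that $G_j$ and $\psi_j'$ would then be independent, with
$$
G_j\sim\text{Gamma}\big(\tfrac12-\tfrac a2,1\big),\qquad\psi_j'\sim\text{Gamma}\big(1-\tfrac a2,\tfrac12\big).\tag{4.1}
$$
This proves (F3), and Proposition 3.2 follows.

*Proposition 3.3.* We now allow $\omega_j=0$. In that case set $a=0$ and $\omega_j'=0$, and draw $\psi_j'$ from its prior. By (4.1), this extension is weakly continuous. On each face the transition density is positive, and (3.11) is replaced by the invariant density
$$
f(y\mid\tau,\sigma^2)\,\pi_0(\sigma^2)\prod_{j\in I}\omega_j^{-1}e^{-\omega_j/2}\prod_{j=1}^pe^{-\psi_j/2}.
$$
This again has infinite mass.

*Proposition 3.7.* Write $\omega_j=\tilde\omega_j\exp(-\mathbf e_j/a)$, with $\tilde\omega_j\sim\text{Gamma}(1+a,1/2)$. Then $x_j=2\mathbf e_j/a-\log(\sigma^2\psi_j\tilde\omega_j^2)$, and $\psi_j^{-1/4}$ has finite prior mean. The proof goes through with $2\mathbf e$ in place of $\mathbf e$, which multiplies $\Lambda$ by $2^c$.

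All the remaining arguments use only these results, the positivity and continuity of the transition density, and, for Theorem 3.2, the bound $\log(1/\omega_j')\le R'+\ell'$. $\square$

## 5. Discussion

The exponents above depend only on $c$. In particular, a hyperprior density that vanishes at zero need not give a CLT: a gamma density vanishes there once $c>1$, but the threshold is $c=2$. For the samplers studied here, one can either take $c>2$ or add Step 2′, which costs two evaluations of $f$ per iteration.

The data enter $C_*$ only through the Bayes factor $B$. When the evidence against $\beta=0$ is overwhelming, $B$ is tiny, and the long excursions may never appear in a run of practical length. The results are therefore most relevant when signals are weak. They also describe the chain in exact arithmetic. Imposing a floor on the $\tau_j$ to prevent underflow gives a different chain.

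Two extensions are not covered. First, we kept $b$ fixed and scaled the prior by $\sigma^2$, as Pal and Khare do, whereas the applied papers cited above use other parametrizations and also learn a global scale. Second, for Metropolis updates of $a$ we proved only the lower bounds of Theorem 3.1. We expect the same limit laws for a random walk update of $\log a$, but have not proved this.

## Appendix: Auxiliary results

**Proposition A1.** *If $Y\sim\text{GIG}(\nu,2b,2s)$ and $k\ge2$, then $\|Y\|_k\le(\nu^++k)/b+\sqrt{s/b}$.*

*Proof.* Integration by parts gives $bEY^k=(\nu+k-1)EY^{k-1}+sEY^{k-2}$. By Jensen's inequality, $M=\|Y\|_k$ satisfies $bM^2\le(\nu^++k)M+s$. The claim follows. $\square$

**Proposition A2.** *Let $a$ have the density (3.3).*

*(i) We have $\|a\|_3\le b\sum_j\tau_j/(p+\lambda)+C$.*

*(ii) For $L\ge1$, the density is at most $C$ times the $\text{Gamma}(p+c,L)$ density. Moreover, $L\,Ea\to p+c$ as $L\to\infty$.*

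*Proof.* Since $\Psi(1+a)\ge\log a$ and $\log t\le t-1$, the logarithmic derivative of the density is at most
$$
\frac{p+c-1}a-\lambda+\sum_j\log\frac{b\tau_j}a\le\frac{p+c-1+b\sum_j\tau_j}a-(p+\lambda).
$$
Thus $a$ is stochastically smaller than $\text{Gamma}(p+c+b\sum_j\tau_j,\,p+\lambda)$, which gives (i).

The function $\Gamma(1+a)^{-p}$ is bounded above on $(0,\infty)$, is bounded away from zero on $(0,1]$, and tends to $1$ as $a\downarrow0$. The first two properties give the density bound in (ii). The limit follows by rescaling and dominated convergence. $\square$

The last result is the renewal theorem of Rogozin (1973). We recall its short derivation.

**Proposition A3.** *Let $T$ be a positive integer-valued variable with mean $\mu$, with $P(T=1)>0$, and with $P(T>k)\sim Ak^{-\kappa}$ for some $A>0$ and $\kappa>1$. Then its renewal sequence satisfies*
$$
v_m-\frac1\mu\sim\frac1{\mu^2}\sum_{k\ge m}P(T>k).
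$$

*Proof.* The numbers $g_k=P(T>k)/\mu$ form a regularly varying probability sequence. Their generating function is $\hat g(s)=(1-Es^T)/(\mu(1-s))$, which has no zero in the closed unit disc.

For such a sequence, Theorem 1 of Chover, Ney and Wainger (1973) states the following. If $\Phi$ is analytic on a neighborhood of the image of that disc under $\hat g$, then the $k$-th coefficient of $\Phi\circ\hat g$, divided by $g_k$, tends to $\Phi'(1)$.

With $v_{-1}=0$, we have $\sum_k(v_k-v_{k-1})s^k=1/(\mu\hat g(s))$. Hence $v_k-v_{k-1}\sim-g_k/\mu$. Sum over $k>m$ and use $v_k\to1/\mu$. $\square$
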